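# Collision Complexity in Causal Bandits with Mediator Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandits in which an action influences the loss only through an observed mediator. For corrupted losses, and more generally under a self-bounding constraint, Causal Tsallis-INF pays the smaller of an action complexity and a mediator complexity. We ask which complexity has to be paid. The answer is an explicit quantity, the *collision complexity* $S_{\rm col}$, which is at most both and can be smaller by a factor of order $|\mathcal A|$.

For every mechanism, every stochastic instance with a unique optimal action and $S_{\rm col}>0$, and every corruption budget $\log T\ll C\ll T$, the optimal best-of-both-worlds regret is $\sqrt{C\,S_{\rm col}\log(T/C)}$, up to a factor $O(\log|\mathcal A|)$. One algorithm attains this rate without knowing the gaps, $C$ or $T$. We also show that $S_{\rm col}$ is, within a factor of four, the monotone envelope of the Graves–Lai constant, and that it can be polynomially larger than that constant. Thus informative actions, which make stochastic instances easy, can lose their value under corruption.

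## 1 Introduction

In a causal bandit with mediator feedback, an action $A$ generates a state $Z$ through a known mechanism $M$. The learner observes $Z$ and its loss. Actions that reach the same states share information, so the difficulty of learning depends jointly on $M$ and on the suboptimality gaps.

Lu et al. (2020), Nair et al. (2021) and Liu et al. (2024) studied stochastic losses. Eldowa et al. (2024) gave best-of-both-worlds guarantees in terms of the chi-squared capacity $\mathcal C(M)$. Drazkowski et al. (2027) proposed Causal Tsallis-INF, which regularizes by the maximum of two negative Tsallis entropies, one on actions and one on mediators. Under the self-bounding constraint of Zimmert & Seldin (2021) with budget $C$, its regret is $O(B+\sqrt{CB})$, where $B$ grows as $\min\{S_{\mathcal A},S^{\rm a}_{\mathcal Z}\}\log T$. They show that this is tight on two families of mechanisms.

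Both complexities have the form $\sup_p W(p)^2/\Gamma(p)$, where $\Gamma(p)$ is the expected gap of the action distribution $p$. The width $W(p)$ is a sum of square roots of either action probabilities or mediator probabilities. Neither width uses the *joint* law of $(A,Z)$. Is there a width of the joint law that gives the right answer for every mechanism?

We show that there is. Draw $A\sim p$, draw $Z$ given $A$, and draw a fresh guess $A'$ from the posterior of the action given $Z$. Let $\mathcal U$ be the set of mediators that the optimal action never produces. The *collision width* is

$$W(p)=\sum_a\sqrt{\mathbb P(A=A'=a,\ Z\in\mathcal U)},\tag{1}$$

and $S_{\rm col}=\sup_pW(p)^2/\Gamma(p)$. An action contributes only to the extent that it can be recognized from its mediator.

**Table 1.** Leading term of $B$ in guarantees of the form $O(B+\sqrt{CB})$. The last column gives the order of $B\Delta_{\min}/\log T$ on Example 1, which has $k+1$ actions.

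| Paper | Leading term of $B$ | Example 1 |
|---|---|---|
| Zimmert & Seldin (2021) | $S_{\mathcal A}\log T$ | $k$ |
| Dann et al. (2023), as a linear bandit | $\operatorname{rank}(M)\log\lvert\mathcal A\rvert\log T/\Delta_{\min}$ | $k\log k$ |
| Eldowa et al. (2024) | $\mathcal C(M)\log(\lvert\mathcal A\rvert T)\log T/\Delta_{\min}$ | at least $\sqrt k\log(kT)$ |
| Ito et al. (2024) | $\lvert\mathcal Z\rvert\log\lvert\mathcal A\rvert\log T/\Delta_{\min}$ | $k\log k$ |
| Drazkowski et al. (2027) | $\min\{S_{\mathcal A},S^{\rm a}_{\mathcal Z}\}\log T$ | $k$ |
| This paper | $\bar S\log T$, see (5) | at most $\log^2k$ |

Our contributions are as follows.

- **An algorithm that adapts to the collision complexity.** Its coefficient $\bar S$ is $O(S_{\rm col}\log^2|\mathcal A|)$ and never exceeds $\min\{S_{\mathcal A},S^{\rm a}_{\mathcal Z}\}$. It combines one regularizer for each candidate gap vector, at no cost in the number of candidates.
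- **A lower bound for every mechanism.** It matches the upper bound in $C$ and $T$, and it holds even for learners that know the uncorrupted instance.
- **A relation to the Graves–Lai constant.** The constant that governs stochastic regret cannot govern the corruption term. It has to be replaced by its monotone envelope.

Appendix A discusses further related work and the origin of our techniques.

## 2 Problem setup

The action set $\mathcal A$ and mediator set $\mathcal Z$ are finite, and $|\mathcal A|\ge2$. The known matrix $M\in[0,1]^{\mathcal Z\times\mathcal A}$ has columns summing to one and no zero rows. Let $\mathcal P$ be the simplex over $\mathcal A$.

In round $t$ the learner samples $A_t\sim p_t\in\mathcal P$ and observes $Z_t\sim M_{\cdot,A_t}$ together with $\ell_t(Z_t)$. As in Drazkowski et al. (2027), the vector $\ell_t\in[0,1]^{\mathcal Z}$ may depend on the history, and is independent of $(A_t,Z_t)$ given the history. With $\bar\ell_t=M^\top\ell_t$, the pseudo-regret is

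$$\mathrm{Reg}_T=\max_a\mathbb E\sum_{t\le T}\big(\bar\ell_t(A_t)-\bar\ell_t(a)\big).$$

**Self-bounding.** Let $\Delta\in[0,1]^{\mathcal A}$ have a unique zero $a^\star$ and smallest positive entry $\Delta_{\min}$, and put $\Gamma(p)=\langle\Delta,p\rangle$. An environment satisfies the $(\Delta,C,T)$ *constraint* if every learner has

$$\mathrm{Reg}_T\ge\mathbb E\sum_{t\le T}\Gamma(p_t)-C.$$

A stochastic instance with action gaps $\Delta$ satisfies it with $C=0$.

**Earlier complexities.** Let $\mathcal U_b=\{z:M_{z,b}=0\}$ and $\mathcal U=\mathcal U_{a^\star}$. Then

$$S_{\mathcal A}=\sum_{a\ne a^\star}\frac1{\Delta_a},\qquad S^{\rm a}_{\mathcal Z}=\sup_p\frac{\big(\sum_{z\in\mathcal U}\sqrt{(Mp)_z}\big)^2}{\Gamma(p)},\qquad 1+\mathcal C(M)=\sup_p\sum_{z,a}\frac{p_aM_{z,a}^2}{(Mp)_z}.$$

We use the conventions $0/0=0\cdot\infty=0$.

**Collision complexity.** For a nonnegative matrix $N$ and vectors $p,w\ge0$, define

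$$\chi^N_a(p)=\Big(\sum_z\frac{N_{z,a}^2}{(Np)_z}\Big)^{1/2},\qquad S(N,w)=\sup_{p\ge0}\frac{\big(\sum_ap_a\chi_a^N(p)\big)^2}{\langle w,p\rangle},\qquad I(N)=\sup_{p\ge0}\sum_ap_a\chi^N_a(p)^2.$$

For an action $b$, split $M=N_b^{\rm u}+N_b^{\rm s}+N_b^{\circ}$. Here $N^{\rm u}_b$ keeps the rows in $\mathcal U_b$, $N_b^\circ$ keeps column $b$, and $N_b^{\rm s}$ keeps the remaining entries. We set

$$S_{\rm col}=S_{\rm col}(\Delta)=S(N^{\rm u}_{a^\star},\Delta).$$

We drop the superscript of $\chi$ when $N=N^{\rm u}_{a^\star}$, so that (1) reads $W(p)=\sum_ap_a\chi_a(p)$.

With $q=Mp$, the term $p_a\chi_a(p)$ is at most $\sqrt{p_a}$, and also at most $\sum_{z\in\mathcal U}p_aM_{z,a}/\sqrt{q_z}$. Both $I(N_b^{\rm u})$ and $I(N_b^{\rm s})$ are at most $1+\mathcal C(M)$, because the sum defining $I$ is invariant under scaling of $p$. With the Cauchy–Schwarz inequality, these facts give

$$S_{\rm col}\le\min\{S_{\mathcal A},\ S_{\mathcal Z}^{\rm a},\ (1+\mathcal C(M))/\Delta_{\min}\}.$$

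## 3 Envelope Tsallis-INF

We work with nonnegative concave *potentials*, the negatives of regularizers. A maximum of regularizers is then a minimum of potentials.

**Loss estimates.** We use $\hat\ell_t(a)=\ell_t(Z_t)M_{Z_t,a}/(Mp_t)_{Z_t}$ and $\hat L_t=\sum_{s\le t}\hat\ell_s$.

Put $\Lambda=4+\log|\mathcal A|$ and $\alpha=1-1/\Lambda$. For $x\ge0$, the quantity $\|x\|_\alpha=(\sum_ax_a^\alpha)^{1/\alpha}$ satisfies $\|x\|_1\le\|x\|_\alpha\le e\|x\|_1$. For each candidate optimal action $b$, we give each of the three parts of $M$ its own potential.

**Mediators that $b$ never produces.** A candidate gap vector is a vector $w$ with $w_b=0$ and positive integer entries elsewhere. Let $Q(N,w)=\min\{\Lambda S(N,w),I(N)\}$, and write $wp$ for the entrywise product. The options are

$$\sum_{a\ne b}\sqrt{p_a},\qquad\sum_{z\in\mathcal U_b}\sqrt{(Mp)_z},\qquad\sqrt{\Lambda\,Q(N_b^{\rm u},w)\,\|wp\|_\alpha}.\tag{2}$$

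**Mediators that $b$ produces.** Let $\kappa_b=\max\{M_{z,a}/M_{z,b}:z\notin\mathcal U_b,\ a\in\mathcal A\}\ge1$, and let $p_{-b}$ be $p$ with coordinate $b$ set to zero. The options are

$$\sqrt{\Lambda I(N_b^{\rm s})}\;\kappa_b^{\theta-1/2}\,\|p_{-b}\|_\alpha^\theta,\qquad\theta\in\{1/2,3/4\}.\tag{3}$$

**The action $b$ itself.** With $r=1-p_b$, we use $g_b(p)=\sqrt{p_b}-p_b+r+r\log(1/r)$.

**The envelope.** Let $\mathcal F_t$ contain every sum of one function from (2), one from (3), and $g_b$, over all $b$ and all $w$ with entries at most $t$. Add the two functions $\sum_a\sqrt{p_a}$ and $\sum_z\sqrt{(Mp)_z}$. With $\Phi_t=\min_{\Phi\in\mathcal F_t}\Phi$, *Envelope Tsallis-INF* plays

$$p_t\in\arg\min_{p\in\mathcal P}\big\{\langle\hat L_{t-1},p\rangle-2\sqrt t\,\Phi_t(p)\big\},\tag{4}$$

choosing the minimizer of least Euclidean norm. Its only input is $M$.

## 4 Main results

Define

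$$\bar S=\min\Big\{\Lambda^2S_{\rm col},\ S_{\mathcal A},\ S_{\mathcal Z}^{\rm a},\ \frac{\Lambda(1+\mathcal C(M))}{\Delta_{\min}}\Big\},\qquad K=\frac{1+\Lambda I(N^{\rm s}_{a^\star})\log(e\kappa_{a^\star})}{\Delta_{\min}},\tag{5}$$

and let $B(x)=\bar S\log(ex)+K$.

**Theorem 4.1 (Upper bound).** *In every environment, Envelope Tsallis-INF satisfies $\mathrm{Reg}_T\le4\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}T}$. If the $(\Delta,C,T)$ constraint holds with $0\le C\le T$, then for a universal constant $c$,*

$$\mathrm{Reg}_T\le c\Big(B(T)+\sqrt{C\,B(T/C)}\Big).$$

If $\mathcal U=\varnothing$, then $\bar S=0$. The stochastic regret is then bounded, and it depends only logarithmically on the coverage ratio $\kappa_{a^\star}$. Otherwise $S_{\rm col}>0$, and the next theorem applies.

Call a learner *$V$-safe* if its regret at horizon $T$ is at most $V\sqrt T$ on every stochastic instance with Bernoulli losses.

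**Theorem 4.2 (Lower bound).** *Fix $M$, $V\ge1$, and a mean vector $\mu\in[0,1]^{\mathcal Z}$ with a unique optimal action, gaps $\Delta$, and $\mathcal U\ne\varnothing$. There are $C_0,\lambda_0>0$, depending only on $(M,\mu,V)$, such that the following statements hold for every $V$-safe learner, even one that knows $\mu$, $C$ and $T$.*

*(a) If $T\ge2$ and $C_0\log T\le C\le T/C_0$, some environment satisfying the $(\Delta,C,T)$ constraint forces*

$$\mathrm{Reg}_T\ge\tfrac1{40}\sqrt{C\,S_{\rm col}\log(T/C)}.$$

*This environment is a corruption of $\mu$ that keeps $a^\star$ optimal and only shrinks gaps.*

*(b) For $0<\lambda\le\lambda_0$, some stochastic instance satisfying the $(\lambda\Delta,0,T)$ constraint forces $\mathrm{Reg}_T\ge(\frac1{344}-o(1))\,S_{\rm col}(\lambda\Delta)\log T$ as $T\to\infty$.*

In the range of part (a), after enlarging $C_0$ if necessary, the bound of Theorem 4.1 is $O(\Lambda\sqrt{CS_{\rm col}\log(T/C)})$. The two theorems therefore determine the regret up to a factor $O(\Lambda)$.

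**Relation to the Graves–Lai constant.** For unit-variance Gaussian mediator losses, the program of Graves & Lai (1997) has value $2G(\Delta)$, where

$$G(\Delta)=\inf\{\langle\Delta,n\rangle:\ n\ge0,\ \chi_a(n)\le\Delta_a\text{ for all }a\ne a^\star\}.$$

The function $G$ is not monotone, since raising the gap of an informative action can make learning more expensive.

**Proposition 4.3 (Monotone envelope).** *With the supremum over all $\Delta'\ge\Delta$ such that $\Delta'_{a^\star}=0$,*

$$\tfrac14S_{\rm col}(\Delta)\le\sup_{\Delta'}G(\Delta')\le S_{\rm col}(\Delta).$$

Finally, the factor $\Lambda^2$ in (5) cannot be replaced by $o(\Lambda)$.

**Proposition 4.4 (A logarithm is necessary).** *Let $m$ and $1/(32\delta)$ be positive integers. There is a stochastic instance with $2^m+1$ actions and $S_{\rm col}\le2/\delta$ with the following property. Any learner whose regret is at most $V\sqrt T$ in every environment has, on this instance, $\mathrm{Reg}_T\ge(1-o(1))\,m\log_2T/(4096\delta)$.*

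## 5 Examples

In both examples $a^\star$ always produces a mediator of its own, and every other mediator has mean loss larger by $\delta$. All positive gaps equal $\delta$, and $K=1/\delta$.

**Example 1: improvement over earlier bounds.** Let $k\ge16$. Action $a\in\{1,\dots,k\}$ produces mediator $a$ with probability $k^{-1/2}$ and each of $1,\dots,a-1$ with probability $1/(2k)$. With the remaining probability, which is at least $1/4$, it produces mediator $0$.

For a distribution $p$ on these actions, let $P_a=\sum_{j\ge a}p_j$. Then $(Mp)_0\ge1/4$, and $(Mp)_z\ge P_a/(2k)$ for $1\le z\le a$. Hence $\chi_a(p)^2\le4+2.5/P_a\le6.5/P_a$. Since $\sum_ap_a/\sqrt{P_a}\le2$, we obtain $S_{\rm col}\le26/\delta$.

In contrast, $S_{\mathcal A}=k/\delta$ and $\operatorname{rank}(M)=k+1$. Taking $p=e_k$ gives $S^{\rm a}_{\mathcal Z}\ge k/(2\delta)$. Taking $p_a\propto s^a$ with $s\to0$ gives $1+\mathcal C(M)\ge\sqrt k$.

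**Example 2: separation from Graves–Lai.** Action $a\in\{1,\dots,k\}$ produces mediator $a$ with probability $k^{-1/2}$ and mediator $0$ otherwise. One more, informative, action is uniform on mediators $1,\dots,k$.

The uniform distribution on actions $1,\dots,k$ has $\chi_a^2\ge\sqrt k$, so $S_{\rm col}\ge\sqrt k/\delta$. Mixing it equally with the informative action gives $\chi_a^2\le4$ for every action, so $G\le4/\delta$. By Theorem 4.2(a), no best-of-both-worlds learner can guarantee $O(G\log T+\sqrt{CG\log T})$, even up to powers of $\log k$.

## 6 Conclusions

The action and mediator complexities are two upper bounds on a single quantity, the collision complexity. That quantity determines the price of corruption for every mechanism, up to a logarithm of the number of actions.

**Future work.** The worst-case factor multiplying $S_{\rm col}$ lies between $\Lambda$ and $\Lambda^2$, and we do not determine it. The update (4) is a finite convex program, but it has exponential size and its constants are nonconvex suprema. We do not know an efficient algorithm with the same guarantee.

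## A Additional related literature

We take three ideas from Drazkowski et al. (2027): combining regularizers by a maximum, separating $\mathcal U$ from the other mediators, and handling the latter with a power above $1/2$. The function $g_b$ adapts the hybrid regularizer of Zimmert et al. (2019). Tsallis exponents close to one appear, for instance, in Ito et al. (2024).

For multiarmed bandits, the refinement of $\log T$ to $\log(T/C)$ is due to Masoudian & Seldin (2021), and Ito (2021) proved lower bounds of square-root type in $C$. Our change of measure follows Garivier et al. (2019). The use of geometric windows in Proposition 4.4 goes back to Auer & Chiang (2016).

Informative actions were highlighted by Lattimore & Szepesvári (2017). For linear bandits, Lee et al. (2021) approach the Graves–Lai rate while paying linearly in the corruption, which is consistent with Example 2. Degenne et al. (2018) found a logarithmic dependence on the rate of free observations in stochastic bandits, analogous to our dependence on $\kappa_{a^\star}$.

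## B Proofs

Section B.1 shows that the stability of each potential is bounded by its own value. Section B.2 shows that this property survives taking a minimum, and Section B.3 derives the upper bound. The remaining sections prove the lower bounds.

### B.1 Potentials that bound their own stability

For a continuous concave $\Phi$ on $\mathcal P$, let

$$D_\Phi(u,p)=\Phi(p)+\Phi'(p;u-p)-\Phi(u)\in[0,\infty],$$

where $\Phi'$ is the one-sided directional derivative. Define

$$\operatorname{stab}_\Phi(p,v)=\sup_{u\in\mathcal P}\{\langle v,p-u\rangle-D_\Phi(u,p)\}.$$

We say that $\Phi\ge0$ *controls* a matrix $N$ if, for all $p\in\mathcal P$, $\ell\in[0,1]^{\mathcal Z}$ and $0<\eta\le1/2$, with $q=Mp$,

$$\sum_{z:q_z>0}q_z\operatorname{stab}_\Phi\Big(p,\frac{\eta\ell(z)}{q_z}N_{z,\cdot}\Big)\le2\eta^2\Phi(p).\tag{6}$$

The divergence $D_\Phi$ is additive in $\Phi$. So if each $\Phi_j$ controls $N_j$, then $\sum_j\Phi_j$ controls $\sum_jN_j$.

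For $\phi(y)=y^\gamma$ with $0<\gamma<1$, and for $v,x\ge0$ and $s>0$,

$$\sup_{y\ge0}\{v(x-y)-sD_\phi(y,x)\}\le\frac{v^2x^{2-\gamma}}{2s\gamma(1-\gamma)}.\tag{7}$$

Indeed, only $y\le x$ can give a positive value, and $-\phi''\ge\gamma(1-\gamma)x^{\gamma-2}$ on $(0,x]$.

**Lemma B.1.** *(a) $\sum_{a\in\mathcal A'}\sqrt{p_a}$ controls every $0\le N\le M$ supported on the columns $\mathcal A'$.*

*(b) $\sum_{z\in\mathcal Z'}\sqrt{(Mp)_z}$ controls the restriction of $M$ to the rows $\mathcal Z'$.*

*(c) $g_b$ controls $N_b^\circ$, and $g_b\le3r^{3/4}$.*

*Proof.* Since $q_z\ge p_aM_{z,a}$, we have $\sum_{z:q_z>0}M_{z,a}^2/q_z\le1/p_a$. Part (a) follows by applying (7) with $\gamma=1/2$ in each coordinate. For (b), keep only the summand of the observed $z$. By (7), it contributes at most $q_z\cdot2(\eta/q_z)^2q_z^{3/2}=2\eta^2\sqrt{q_z}$.

For (c), the vector in (6) is $v_ze_b$, where $0\le v_z\le\eta/p_b$ and $\sum_zq_zv_z^2\le\eta^2/p_b$. If $p_b\le1/2$, keep the summand $\sqrt{p_b}$ of $g_b$. This gives $2\eta^2\sqrt{p_b}\le2\eta^2g_b(p)$.

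If $p_b>1/2$, then $v_z\le1$, and we keep the summand $r\log(1/r)$. The stability is at most

$$\sup_{y\ge0}\{v_z(y-r)-y\log(y/r)+y-r\}=r(e^{v_z}-1-v_z)\le rv_z^2.$$

Its average is at most $2\eta^2r\le2\eta^2g_b(p)$.

Finally, $\sqrt{p_b}-p_b\le r/2$, so $g_b\le r(3/2+\log(1/r))\le3r^{3/4}$. ∎

The collision width is a first moment of $\chi$, whereas stability involves a second moment. The next lemma connects them.

**Lemma B.2.** *Suppose column $b$ of $N$ is zero, $w_b=0$, and $w_a\ge1$ otherwise. With $x=wp$ and $h_a=\chi_a^N(p)/w_a$,*

$$\sum_{a:x_a>0}x_a^{2-\alpha}h_a^2\le Q(N,w)\,\|x\|_1^{1-\alpha}.$$

*Proof.* The bound by $I(N)$ follows from $x_a^{1-\alpha}\le\|x\|_1^{1-\alpha}$ and $x_ah_a^2\le p_a\chi^N_a(p)^2$.

For the other bound, order the actions with $x_a>0$ so that $h_1\ge h_2\ge\cdots$, and put $X_k=\sum_{j\le k}x_j$. Let $p^{(k)}$ keep only the first $k$ of these coordinates of $p$. Removing mass can only increase $\chi^N$, so

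$$h_kX_k\le\sum_{j\le k}p_j\chi_j^N(p)\le\sum_{j\le k}p_j\chi_j^N(p^{(k)})\le\sqrt{S(N,w)X_k}.$$

Thus $h_k^2\le S(N,w)/X_k$. Using $x_k\le X_k$,

$$\sum_kx_k^{2-\alpha}h_k^2\le S(N,w)\sum_kx_kX_k^{-\alpha}\le S(N,w)\int_0^{\|x\|_1}s^{-\alpha}ds=\Lambda S(N,w)\|x\|_1^{1-\alpha}.\qquad∎$$

**Lemma B.3.** *Every member of $\mathcal F_t$ controls $M$.*

*Proof.* By Lemma B.1 and additivity, it remains to treat the third function in (2) and the functions in (3).

Take $N,w,x$ as in Lemma B.2, with $N\neq0$, since the zero matrix is trivially controlled. Let $\Phi=c_1\|x\|_\alpha^\theta$ with $\theta\in\{1/2,3/4\}$. If $x=0$, then $p=e_b$ and the stability is zero, so assume $x\ne0$.

Write $\Phi=c_1Y^{\theta/\alpha}$ with $Y=\sum_ax_a^\alpha$. Since $\theta\le\alpha$, the outer function is concave and increasing. Hence $\Phi$ is concave, and

$$D_\Phi(u,p)\ge\frac{c_1\theta}\alpha\|x\|_\alpha^{\theta-\alpha}D_Y(u,p).$$

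For $v\ge0$ with $v_b=0$, applying (7) in each coordinate $x_a$ gives

$$\operatorname{stab}_\Phi(p,v)\le\frac{\Lambda}{2c_1\theta}\|x\|_\alpha^{\alpha-\theta}\sum_{a\ne b}x_a^{2-\alpha}\frac{v_a^2}{w_a^2}.$$

Suppose $(Np)_z\le\rho q_z$ for all $z$. Then $\sum_zN_{z,a}^2/q_z\le\rho\chi^N_a(p)^2$ whenever $p_a>0$. By Lemma B.2, $\|x\|_1\le\|x\|_\alpha$ and $2\theta\ge1$, the left side of (6) is at most

$$\eta^2\,\frac{\Lambda\rho\,Q(N,w)}{c_1}\,\|x\|_\alpha^{1-\theta}.\tag{8}$$

For $\theta=1/2$ take $\rho=1$. In both (2) and (3) we have $c_1^2\ge\Lambda Q(N,w)$, so (8) is at most $\eta^2\Phi(p)$.

For $\theta=3/4$ we have $N=N^{\rm s}_b$ and $x=p_{-b}$. For $z\notin\mathcal U_b$, we have $(Np)_z\le\kappa_brM_{z,b}$ and $q_z=(Np)_z+(1-r)M_{z,b}$. Therefore

$$\frac{(Np)_z}{q_z}\le\frac{\kappa_br}{\kappa_br+1-r}\le\min\{1,\kappa_br\}\le\sqrt{\kappa_b\|x\|_\alpha}.$$

Take the right side as $\rho$. Since $c_1^2=\Lambda I(N)\sqrt{\kappa_b}$, the quantity (8) is again at most $\eta^2\Phi(p)$. ∎

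### B.2 The envelope

**Lemma B.4.** *With $\beta_t=2\sqrt t$, in every environment,*

$$\mathrm{Reg}_T\le\sum_{t\le T}\big(t^{-1/2}+\beta_t-\beta_{t-1}\big)\mathbb E\,\Phi_t(p_t)\le3\sum_{t\le T}\frac{\mathbb E\,\Phi_t(p_t)}{\sqrt t}.$$

*Proof.* Let $F_t(v)=\min_p\{\langle v,p\rangle-\beta_t\Phi_t(p)\}$, with $F_0(0)=0$. The objective in (4) is a maximum of finitely many continuous convex functions. By the minimax theorem, there is a convex combination $\Psi$ of members of $\mathcal F_t$ such that $\Psi(p_t)=\Phi_t(p_t)$ and $p_t$ minimizes $\langle\hat L_{t-1},\cdot\rangle-\beta_t\Psi$.

Since $\Psi\ge\Phi_t$, first-order optimality gives, for every $u\in\mathcal P$,

$$\langle\hat L_{t-1},u\rangle-\beta_t\Phi_t(u)\ge F_t(\hat L_{t-1})+\beta_tD_\Psi(u,p_t).$$

Adding $\langle\hat\ell_t,u\rangle$ and minimizing over $u$ yields

$$s_t:=\langle\hat\ell_t,p_t\rangle+F_t(\hat L_{t-1})-F_t(\hat L_t)\le\beta_t\operatorname{stab}_\Psi(p_t,\hat\ell_t/\beta_t).$$

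Stability is convex in the potential, so $\Psi$ controls $M$ by Lemma B.3. Condition on the history and on $\ell_t$. Then (6) with $\eta=1/\beta_t$ bounds the mean of $s_t$ by $\Phi_t(p_t)/\sqrt t$.

The families are nested, so $\Phi_t\le\Phi_{t-1}$. Evaluating the objective of $F_{t-1}$ at $p_t$ gives

$$F_t(\hat L_{t-1})\ge F_{t-1}(\hat L_{t-1})-(\beta_t-\beta_{t-1})\Phi_t(p_t).$$

Also, $F_T(\hat L_T)\le\hat L_T(a)$ for every $a$, because $\Phi_T\ge0$. Telescoping,

$$\sum_t\langle\hat\ell_t,p_t\rangle-\hat L_T(a)\le\sum_t\big(s_t+(\beta_t-\beta_{t-1})\Phi_t(p_t)\big).$$

Take expectations, using $\mathbb E\langle\hat\ell_t,p_t\rangle=\mathbb E\bar\ell_t(A_t)$ and $\mathbb E\hat\ell_t(a)\le\mathbb E\bar\ell_t(a)$. The latter holds even if some mediators have probability zero. Finally, $\beta_t-\beta_{t-1}\le2/\sqrt t$. ∎

### B.3 The upper bound

**Lemma B.5.** *Let $x_1,\dots,x_T\in[0,1]$ have sum $X>0$, and let $\kappa\ge1$. Then*

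$$\sum_t\sqrt{\frac{x_t}t}\min\{1,\kappa x_t\}^{1/4}\le5\sqrt{X\log(e\kappa)},\qquad\sum_t\sqrt{\frac{x_t}t}\le3\sqrt{X\log\frac{eT}X}.$$

*Proof.* Rounds $t\le X$ contribute at most $2\sqrt X$. By Cauchy–Schwarz, rounds $X<t\le\kappa X$ contribute at most $\sqrt{X\log(e\kappa)}$. By Hölder's inequality, later rounds contribute at most

$$\kappa^{1/4}X^{3/4}\Big(\sum_{t>\kappa X}t^{-2}\Big)^{1/4}\le2^{1/4}\sqrt X.$$

For the second inequality, use the first two ranges with $\kappa=T/X$. ∎

*Proof of Theorem 4.1.* We have $\Phi_t\le\sqrt{\min\{|\mathcal A|,|\mathcal Z|\}}$, and the coefficients in the first bound of Lemma B.4 sum to at most $4\sqrt T$. This proves the first claim.

For the second, take $b=a^\star$ and $w=\lceil\Delta/\Delta_{\min}\rceil$. This candidate is available from round $t_0=\lceil1/\Delta_{\min}\rceil$ on. It satisfies

$$S(N_b^{\rm u},w)\le\Delta_{\min}S_{\rm col},\qquad\|wp\|_\alpha\le2e\,\Gamma(p)/\Delta_{\min}.$$

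The first two functions in (2) are at most $\sqrt{S_{\mathcal A}\Gamma(p)}$ and $\sqrt{S^{\rm a}_{\mathcal Z}\Gamma(p)}$. So for $t\ge t_0$,

$$\Phi_t(p)\le\sqrt{2e\bar S\,\Gamma(p)}+\sqrt{e\Lambda I(N_b^{\rm s})\,r}\,\min\{1,e\kappa_br\}^{1/4}+3r^{3/4}.$$

For $t<t_0$, use unit weights. Since $\Delta\le1$, the same bound holds with first term $\sqrt{e\bar S}$. These early first terms contribute $O(\sqrt{\bar S/\Delta_{\min}})=O(B(T))$ to Lemma B.4.

Let $X=\sum_t\mathbb E\Gamma(p_t)\le T$, so that $\sum_t\mathbb E[1-p_t(b)]\le X/\Delta_{\min}$. Each term above is concave in $\Gamma$ or in $r$. Jensen's inequality and Lemmas B.4 and B.5 therefore give a universal $c_2$ with

$$\mathrm{Reg}_T\le c_2B(T)+c_2\sqrt{\varphi(X)},\qquad\varphi(x)=xB(T/x).$$

The function $\varphi$ is concave and nondecreasing on $[0,T]$ with $\varphi(0)=0$, hence subadditive. Since $B(T)\ge1$, we may assume $R=\mathrm{Reg}_T\ge1$. The constraint gives $X\le R+C$, and so

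$$\varphi(X)\le\varphi(R)+\varphi(C)\le RB(T)+CB(T/C).$$

The inequality $c_2\sqrt{RB(T)}\le R/2+c_2^2B(T)/2$ completes the proof. ∎

### B.4 The lower bound

Write $S=S_{\rm col}>0$. The next lemma raises the losses of the mediators in $\mathcal U$ so that no action gives cheap access to information.

**Lemma B.6.** *There are $\pi\ge0$ on $\mathcal A\setminus\{a^\star\}$ and $y\ge0$ supported on $\mathcal U$ with the following properties. Put $q=M\pi$, $\chi_a=\chi_a(\pi)$ and $\Delta'=\Delta+M^\top y$. Then $q>0$ on $\mathcal U$, $W(\pi)=S/2$, $\chi_a=\Delta'_a$ whenever $\pi_a>0$, and*

$$y_z=\frac12\sum_{a:\pi_a>0}\frac{\pi_aM_{z,a}^2}{\chi_aq_z^2}\qquad(z\in\mathcal U).\tag{9}$$

*Proof.* The function $W$ is continuous, because $(p_aM_{z,a})^2/(Mp)_z\le p_a$. It is homogeneous of degree $1/2$ and at most $\sqrt{S\Gamma}$. So $W-\Gamma$ attains its maximum over the orthant at some $\pi$. Optimizing along rays shows that $W(\pi)=S/2$.

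Suppose $q_z=0$ for some $z\in\mathcal U$, and pick $a$ with $M_{z,a}>0$. Then $\pi_a=0$. Adding $se_a$ to $\pi$ creates a term of $W$ of size at least $\sqrt{sM_{z,a}}$. It changes the other terms and $\Gamma$ by $O(s)$. For small $s$ this contradicts maximality.

Hence $q>0$ on $\mathcal U$, and $W$ is differentiable at $\pi$. An action with $\chi_a=0$ reaches no mediator in $\mathcal U$ and only increases $\Gamma$, so it has $\pi_a=0$. Thus (9) is well defined. Differentiation gives $\partial_aW(\pi)=\chi_a-(M^\top y)_a$, which equals $\Delta_a$ whenever $\pi_a>0$. ∎

For $\pi_a>0$, let $d_a(z)=M_{z,a}/(\chi_aq_z)$ on $\mathcal U$, and $d_a(z)=0$ elsewhere. Define Bernoulli instances with means

$$\mu^\lambda=\tfrac12+\lambda(\mu+y),\qquad\mu^{\lambda,a}=\mu^\lambda-2\lambda d_a.$$

Choose $\lambda_0$ so that, for $\lambda\le\lambda_0$, all these means lie in $[1/4,3/4]$ and $\lambda\Delta'\le\Delta$.

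The instance $\mu^\lambda$ has gaps $\lambda\Delta'$. Since $\langle M_{\cdot,a},d_a\rangle=\chi_a=\Delta'_a$, action $a$ beats $a^\star$ by $\lambda\Delta'_a\ge\lambda\Delta_{\min}$ under $\mu^{\lambda,a}$.

**Lemma B.7.** *Let $\lambda\le\lambda_0$ and $2\le C\le\Delta_{\min}T/2$. Let $\tau$ be the first round with $\sum_{t\le\tau}\Delta_{A_t}>C-1$, or $T$ if there is none. For a $V$-safe learner under $\mu^\lambda$,*

$$R:=\mathbb E\sum_{t\le\tau}\lambda\Delta'_{A_t}\ge\min\Big\{\frac{\lambda C}4,\ \frac S{172\lambda}\log\frac{\lambda\Delta_{\min}\sqrt T}{8V}\Big\}.$$

*Proof.* Let $\mathbb P$ and $\mathbb P_a$ be the laws of the history up to $\tau$ under $\mu^\lambda$ and $\mu^{\lambda,a}$. The event $E=\{\sum_{t\le T}\Delta_{A_t}\le C-1\}$ is determined by this history. If $\mathbb P(E)\le1/2$, then $R\ge\lambda(C-1)/2\ge\lambda C/4$.

Suppose instead that $\mathbb P(E)>1/2$. On $E$ the learner plays $a^\star$ at least $T/2$ times, so safety gives $\mathbb P_a(E)\le2V/(\lambda\Delta_{\min}\sqrt T)$. By data processing,

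$$\mathrm{KL}(\mathbb P,\mathbb P_a)\ge\mathbb P(E)\log\frac1{\mathbb P_a(E)}-\log2\ge\frac12\log\frac{\lambda\Delta_{\min}\sqrt T}{8V}.$$

Let $n_z=\mathbb E\sum_{t\le\tau}M_{z,A_t}$ be the expected number of observations of $z$ up to $\tau$. The Bernoulli divergence satisfies $\mathrm{kl}(u,v)\le\frac{16}3(u-v)^2$ on $[1/4,3/4]$. The chain rule then gives

$$\mathrm{KL}(\mathbb P,\mathbb P_a)\le\tfrac{64}3\lambda^2\sum_zn_zd_a(z)^2.$$

Average over $a$ with the weights $\omega_a=\pi_a\chi_a/W(\pi)$, which sum to one. By (9), $\sum_a\omega_ad_a(z)^2=4y_z/S$. Since $M^\top y\le\Delta'$, we also have $\sum_zn_zy_z\le R/\lambda$. The average divergence is therefore at most $86\lambda R/S$. Comparing with the lower bound on each divergence proves the lemma. ∎

*Proof of Theorem 4.2.* (a) The environment uses $\mu^\lambda$ through round $\tau$ and $\mu$ afterwards. Action $a^\star$ is optimal in every round, and $\sum_{t\le\tau}\Delta_{A_t}\le C$. So for every learner the regret lies between $\mathbb E\sum_t\Delta_{A_t}-C$ and $\mathbb E\sum_t\Delta_{A_t}$. In particular, the constraint holds. The regret is also at least $R$.

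Take $\lambda=\frac1{10}\sqrt{S\log(T/C)/C}$. For large enough $C_0$, the conditions of Lemma B.7 hold and $\lambda\Delta_{\min}\sqrt T/(8V)\ge\sqrt{T/C}$. The two terms in that lemma are then at least $1/40$ and $10/344$ times $\sqrt{CS\log(T/C)}$.

(b) The instance $\mu^\lambda$ has gaps $\lambda\Delta'\ge\lambda\Delta$, so it satisfies the $(\lambda\Delta,0,T)$ constraint. Apply Lemma B.7 with $C=\Delta_{\min}T/2$, and use $S/\lambda=S_{\rm col}(\lambda\Delta)$. ∎

### B.5 The monotone envelope

*Proof of Proposition 4.3.* If $\mathcal U=\varnothing$, all terms vanish. Otherwise, take $\Delta'$ from Lemma B.6 and any $n$ feasible for $G(\Delta')$. By (9), $\sum_zy_zq_z=S/4$ and

$$\sum_z\frac{y_zq_z^2}{(Mn)_z}=\frac12\sum_{a:\pi_a>0}\pi_a\frac{\chi_a(n)^2}{\chi_a}\le\frac S4.$$

Cauchy–Schwarz gives $\sum_zy_z(Mn)_z\ge S/4$. Hence $\langle\Delta',n\rangle\ge S/4$, which is the lower bound.

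For the upper bound, $S_{\rm col}$ is nonincreasing in the gaps, so it suffices to prove $G\le S_{\rm col}$ for an arbitrary gap vector. We use the lemma of Knaster et al. (1929): closed subsets $F_a$ of a simplex, indexed by its vertices, have a common point if every point lies in $F_a$ for some $a$ in its support.

Apply it to the simplex $\{p\ge0:p_{a^\star}=0,\ \Gamma(p)=1\}$ with $F_a=\{p:\chi_a(p)\le\sqrt S\Delta_a\}$. These sets are closed because $\chi_a$ is lower semicontinuous. The covering condition follows from $\sum_ap_a\chi_a(p)\le\sqrt S\sum_ap_a\Delta_a$. For a common point $p$, the vector $n=Sp$ is feasible and has cost $S$. ∎

### B.6 A logarithm is necessary

*Proof of Proposition 4.4.* Action $a^\star$ has its own mediator, with Bernoulli mean $1/2-\delta$. Action $\sigma\in\{0,1\}^m$ produces $(i,\sigma_i)$ for a uniformly random $i\le m$. These mediators have Bernoulli mean $1/2$. Call this the null instance. It has $I(N^{\rm u}_{a^\star})\le\sum_{z\in\mathcal U}\max_aM_{z,a}=2$, so $S_{\rm col}\le2/\delta$.

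Fix a window $(s,2s]$ with $2s\le T$, and put $h=16\delta$. Start each of $u_1,\dots,u_m$ at $1/2$, and call $i$ active while $0<u_i<1$. Whenever $(i,1)$ is observed in the window with $i$ active, add $h$ to $u_i$ if the loss is $0$, and subtract $h$ otherwise.

Environment $\mathcal E_\sigma$ differs from the null in two ways. First, within the window, an active mediator $(i,1)$ has mean

$$\frac12-\frac h{2u_i}\ \text{ if }\sigma_i=1,\qquad\frac12+\frac h{2(1-u_i)}\ \text{ if }\sigma_i=0.$$

Second, all losses vanish after round $2s$.

Up to round $2s$, the likelihood ratio of $\mathcal E_\sigma$ to the null is $\prod_i2u_i^{\sigma_i}(1-u_i)^{1-\sigma_i}$. So for uniformly random $\sigma$, the history has the null law, and $\mathbb P(\sigma_i=1\mid\text{history})=u_i$. It follows that the learner's average total loss is at least $s-2\delta s$. In each round of the window, the average loss of action $\sigma$ is $\frac12-\frac h{2m}\mathbb E[\#\text{active}]$.

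Let $n$ be the expected number of suboptimal plays in the window under the null. Each update raises $\sum_i(u_i-1/2)^2$ by $h^2$ in expectation. So the expected number of inactive coordinates is at most $4h^2n$.

If $n\le m/(8h^2)$, the average total loss of $\sigma$ is at most $s-hs/4=s-4\delta s$. Some $\mathcal E_\sigma$ then has regret at least $2\delta s$. Hence $n>m/(2048\delta^2)$ in every window with $2\delta s>V\sqrt T$.

There are $(\frac12-o(1))\log_2T$ disjoint windows of this kind. Each suboptimal play costs $\delta$ under the null, which gives the claim. ∎
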